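# Density-Based Data Clustering in Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to cluster a stream of $n$ points in $\mathbb R^d$, for constant $d\ge2$, when the radius $\delta$ is $\epsilon$-fuzzy and the density threshold $\tau$ is exact. Streams are insertion-only, and memory means the information kept between input points. The standard summaries keep $\Theta(\epsilon^{-d})$ counters per occupied cell of side $\delta$. For every fixed $\gamma>0$, we give a three-pass algorithm that keeps $\epsilon^{-(d+1)/2-\gamma}\log^{O(1)}n$ words per cell, for the Euclidean norm and every other smooth, positively curved norm. In the Euclidean case, any constant number of passes requires $\Omega(\epsilon^{-(d-1)/2})$ bits per cell. One pass requires $\Omega(\epsilon^{-d})$ bits. Two passes require $\Omega(\epsilon^{-(3d-7)/4+\gamma})$ bits under the cluster definition of Chen, Smid and Xu. Thus, for $d\ge10$, our bound cannot be attained with fewer than three passes.

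*Keywords*: Density-based clustering; data streams; approximate range counting; incidence bounds; communication complexity.

## 1. Introduction

Density-based clustering finds the crowded regions of a data set and discards its isolated points. The data are often too large for main memory, so it is natural to ask how much of them a clustering algorithm must remember.

We use the formulation of Chen, Smid and Xu [5], a variant of DBSCAN [7]. Let $S$ be a multiset of $n$ points in $\mathbb R^d$, let $\tau\le n$ be a threshold, and let $N_r(p)$ be the closed ball of radius $r$ around $p$.

1. A point $p\in S$ is *dense at radius $r$* if $|S\cap N_r(p)|\ge\tau$. Otherwise it is *sparse*.
2. The *clusters at radius $r$* arise from the sets $S\cap N_r(p)$, with $p$ dense, by repeatedly merging sets that intersect. The remaining points are *noise*.
3. For $0<\epsilon<1/2$, an *$\epsilon$-approximate clustering* is a family of disjoint nonempty subsets of $S$. Each cluster at radius $(1-\epsilon)\delta$ must lie in one of them, and each of them must lie in a cluster at radius $(1+\epsilon)\delta$.

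A streaming algorithm knows $n$ and reads $S$ several times in a fixed order. It must finish with a structure that gives the cluster label of any point of $S$. We count the memory kept between consecutive points. A word holds an input coordinate or $O(\log(n/\epsilon))$ bits. Let $M$ be the number of occupied cells in a grid of side $\delta$.

Chen, Smid and Xu obtain $O(n\log n+n/\epsilon^{d-1})$ time and linear space from approximate range searching [3]. Later algorithms [4, 8] also store the input. Rounding to a fine grid gives a one-pass algorithm with $O(M\epsilon^{-d})$ words. The streaming algorithm of Mo, Song and Ding [15] similarly stores a net at scale $\epsilon\delta$. Har-Peled and Kumar [9] approximate $\tau$-th nearest neighbor distances in $O(\epsilon^{-d-1}n/\tau)$ space. The smaller exponent $(d-1)/2$ is familiar from $\epsilon$-kernels [1], but their extension to depth $\tau$ costs a factor $\tau$ [2]. Random sampling does not preserve an exact threshold.

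In this paper, we show that extra passes essentially halve the exponent of $1/\epsilon$, for every threshold. Call a norm *smooth* if its unit sphere is $C^\infty$ with positive Gaussian curvature. For fixed $d$ and $\gamma>0$, our results are as follows.

- For a smooth norm, three passes and $M\epsilon^{-(d+1)/2-\gamma}\log^{O(1)}n$ words suffice. With a fourth pass, $M$ can be replaced by $n/\tau$.
- For the Euclidean norm, $k$ passes require $\Omega(M\epsilon^{-(d-1)/2}/k)$ bits, even if $M=\Theta(n/\tau)$.
- For the Euclidean norm and $M=O(1)$, one pass requires $\Omega(\epsilon^{-d})$ bits and two passes require $\Omega(\epsilon^{-(3d-7)/4+\gamma})$ bits.

These results concern retained memory and do not improve running times. Our compression step uses expected time and temporary space polynomial in $1/\epsilon$ and $\log n$, on a real RAM that can evaluate the local equations of the unit sphere.

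The upper bound builds on the planar incidence theorem of Cohen, Pohoata and Zakharov [6]. From their work we take anisotropic boxes, the search for a stable scale through a Lipschitz function, and the comparison of high and low frequencies, which goes back to Roth. We need a version for curved boundaries in $\mathbb R^d$ that respects an ordering of the points. The two-pass lower bound uses Pohoata's number-field construction [16].

Section 2 gives the algorithm. Section 3 proves the incidence bound, and Section 4 derives the summaries from it. Section 5 contains the lower bounds.

## 2. Main Ideas and Algorithm Overview

If the fuzzy boundary of a ball holds many points, its count tolerates a random error. If it holds few, the count must be almost exact. Our main idea is that all these exact requirements together impose only about $\epsilon^{-(d+1)/2}$ linear constraints.

Scale so that $\delta=1$, and put $m=d-1$. Partition space into cubic cells of sufficiently small constant side. A *chart* of a cell gives its points coordinates $p=(x,a)\in[0,1)^m\times[0,1)$ by a similarity. It also specifies a smooth function $\psi$ on $[-1,2]^{2m}$ with

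$$|\nabla_y\psi(x,y)-\nabla_y\psi(\tilde x,y)|=\Omega(|x-\tilde x|).\tag{1}$$

A *query* is a pair $q=(y,b)\in[0,1)^m\times\mathbb R$, and we put $\varphi(p,q)=a+b+\psi(x,y)$.

We regard a weighted point set as a positive measure $W$. We call $W'$ *$\epsilon$-close* to $W$ if, for all charts and queries,

$$W\{\varphi\le-\epsilon\}\le W'\{\varphi\le0\}\le W\{\varphi\le\epsilon\}.$$

Close sets have equal total weight. Closeness is preserved under unions, and its parameters add under composition.

**Lemma 1.** *For a smooth norm, each cell has $O(1)$ charts for which $\epsilon$-closeness implies*
$$W(N_{1-O(\epsilon)}(c))\le W'(N_1(c))\le W(N_{1+O(\epsilon)}(c))\quad\text{for all }c.$$

**Proof.** If the unit sphere around $c$ misses the cell, equality of total weights suffices. Cover the other centers by $O(1)$ sets of the same diameter as the cell. For each such set, after a rotation, $p\in N_1(c)$ is equivalent to
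$$p_d-c_d-g(p_1-c_1,\dots,p_m-c_m)\le0,$$
where $g$ is smooth and strongly concave. Translation and dilation turn the left side into $\varphi$, and strong concavity gives (1). Finally, $|\varphi|\le\epsilon$ implies $\|p-c\|=1\pm O(\epsilon)$. □

The next lemma is proved in Sections 3 and 4.

**Lemma 2.** *For fixed $\gamma>0$, every weighted set in a cell has an $\epsilon$-close reweighted subset of size $O(\epsilon^{-(d+1)/2-\gamma})$. It can be found in expected polynomial time.*

We summarize the stream of a cell by the usual merge-and-reduce method. Whenever two summaries represent equally many points, we merge them and apply Lemma 2 with parameter $c\epsilon/\log n$, for a small constant $c$. We then round the weights down to multiples of $1/(4n^2)$.

A cell has $O(\log n)$ summaries, and all rounding errors total at most $1/4$. Hence the summarized weight in $N_1(p)$, rounded to the nearest integer, lies between the true counts at radii $1-\epsilon$ and $1+\epsilon$. We call this integer the *estimate* at $p$. The algorithm is as follows.

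1. In the first pass, summarize every cell. Call $p\in S$ *marked* if its estimate, taken over all cells, is at least $\tau$.
2. In the second pass, summarize the marked points of every cell. A point *sees* a cell if this second summary of the cell gives it a positive estimate.
3. In the third pass, for each $p\in S$, unite all cells that $p$ sees.
4. Label a point by the component of the cells it sees, or as noise if it sees none.

**Lemma 3.** *The labels form an $\epsilon$-approximate clustering.*

**Proof.** If $p$ is dense at radius $1-\epsilon$, it is marked, and every point of $S\cap N_{1-\epsilon}(p)$ sees its cell. So each cluster at that radius receives one label.

Conversely, the marked points of a cell are dense at radius $1+\epsilon$ and within unit distance of each other. They lie in one cluster at that radius, together with every point that sees the cell. Step 3 therefore only unites cells belonging to the same such cluster. □

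## 3. Points Near Fuzzy Boundaries

Fix a chart, assume $\gamma\le1/16$, and put
$$s=\frac m2+1+\gamma,\qquad \kappa=\frac{\gamma}{20(m+1)}.$$
Let $\epsilon$ be a sufficiently small power of two. Let $P$ be a set of weighted points and $Q$ a set of queries, both of size $\epsilon^{-O(1)}$. We write $A\lesssim B$ for $A\le B\log^{O(1)}(1/\epsilon)$.

### 3.1. Boxes

Let $I,J\subseteq[0,1)^m$ be dyadic cubes with sides $u,v$ and lower corners $x_I,y_J$. For $k\in\mathbb Z$, the set
$$R=\{(p,q):x\in I,\ y\in J,\ k\le (a+\psi(x,y_J))/(uv)<k+1\}$$
is a *box* of *shape* $(u,v)$ and *width* $uv$. It is the product of a set of points and a set of queries. The boxes of one shape partition all pairs. The *local coordinates* of $R$ are
$$x'=\frac{x-x_I}u,\qquad a'=\frac{a+\psi(x,y_J)}{uv}-k,$$
$$y'=\frac{y-y_J}v,\qquad b'=\frac{b+\psi(x_I,y)-\psi(x_I,y_J)}{uv}+k.$$
Then $\varphi':=\varphi/(uv)=a'+b'+\psi_R(x',y')$, where
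$$\psi_R=\frac{\psi(x,y)-\psi(x,y_J)-\psi(x_I,y)+\psi(x_I,y_J)}{uv}.$$
This function satisfies (1) and has bounded derivatives, uniformly in $R$.

A mixed difference of $\psi$ over cubes of sides $u$ and $v$ is $O(uv)$. This gives the following facts for dyadic $r\le1$.

- **(B1)** $R$ is the union of $r^{-m-1}$ boxes of shape $(ur,v)$, one for each dyadic $r$-cube in $(x',a')$.
- **(B2)** $R$ meets $O(r^{-m-1})$ boxes of shape $(u,vr)$. Each of these meets $O(1)$ boxes of shape $(u,v)$.
- **(B3)** The pairs of $R$ with $|\varphi'|\le r$ and with $(y',b')$ in a given dyadic $r$-cube lie in $O(1)$ boxes of shape $(u,vr)$.

### 3.2. Two Analytic Lemmas

For a measure $\mu$, let $|\mu|$ be its mass and $\mu[r]$ the largest mass of a dyadic $r$-cube. The first lemma follows Hörmander's argument [10].

**Lemma 4.** *Let $\mu$ and $\nu$ be measures on the points and queries of a box, in local coordinates. Put $F(\lambda)=\iint e^{i\lambda\varphi'}d\mu\,d\nu$. For dyadic $r\le1$,*
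$$\int_{1/r\le|\lambda|\le2/r}|F|=O\Big(\big(|\mu||\nu|\,\mu[r]\nu[r]\,r^{-m-2}\big)^{1/2}\Big).$$

**Proof.** We drop the primes. The integral equals $\int U\,d\nu$, where $U(q)=\iint h(\lambda)e^{i\lambda\varphi}d\mu\,d\lambda$ for some $|h|\le1$ supported in the stated range. The Sobolev inequality on $r$-cubes gives
$$\int|U|^2d\nu=O(\nu[r]r^{-m-1})\sum_{|j|\le m+1}\|(r\partial)^jU\|_2^2.$$

Applying $(r\partial)^j$ multiplies the integrand by a function of $(r\lambda,x,y)$ with bounded derivatives. Use Plancherel's theorem in $b$, majorize by smooth cutoffs in $y$ and $\xi=r\lambda$, and expand the square. Each squared norm is then at most
$$O(r^{-1})\iint\Big|\iint e^{i\Theta/r}A\,d\xi\,dy\Big|\,d\mu(p)\,d\mu(\tilde p).$$
Here $\Theta=\xi(\varphi(p,q)-\varphi(\tilde p,q))$, and $A$ is a smooth cutoff amplitude with $1/2\le|\xi|\le3$.

By (1), $|\nabla_{\xi,y}\Theta|=\Omega(|p-\tilde p|)$, and all derivatives of $\Theta$ are $O(|p-\tilde p|)$. Integration by parts bounds the inner integral by $O((1+|p-\tilde p|/r)^{-m-2})$. Each squared norm is thus $O(|\mu|\mu[r]/r)$. The Cauchy–Schwarz inequality finishes the proof. □

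For a function of $z=(z_1,z_2)$, write
$$\Delta f(z,r)=f(z_1+r,z_2)+f(z_1,z_2+r)-2f(z).$$
The next proof borrows Preiss's idea of nearly maximizing a derivative [17].

**Lemma 5.** *Fix $L\ge s$, $\theta\in(0,1/4)$ and a positive integer $K$. Let $G$ be a sufficiently large even integer. Suppose $f$ is defined on the grid $\{0,1/G,\dots,1\}^2$, with*
$$f(0)=0,\qquad f(z)\ge s(z_1+z_2)-1/G,\qquad |f(z)-f(\tilde z)|\le L|z-\tilde z|+1/G.$$
*Then there are a grid number $t>0$ and grid points $z^i=z^0+(4it,0)\in(0,\theta)^2$, for $0\le i\le K$, such that*
$$\Delta f(z^i,r)\ge(2s-\gamma)(r+1/G)\quad\text{for all grid numbers }r\in[t,1/2].$$

**Proof.** A sequence of counterexamples with $G\to\infty$ has a subsequence converging uniformly to an $L$-Lipschitz function $f$. It suffices to find $t$ and $z^i$ for this limit with $\Delta f(z^i,r)>(2s-\gamma)r$ on $[t,1/2]$.

Put $F=f+\Lambda(z_1+z_2)$ for a large constant $\Lambda$. Call $(z,\ell)\in[0,\theta)^2\times\mathbb R_{\ge0}^2$ *admissible* if

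- $|\ell|\ge\sqrt2(s+\Lambda)$;
- $g(h):=F(z+h)-F(z)-\ell\cdot h\ge-o(|h|)$ for $h\in\mathbb R^2_{\ge0}$;
- $\inf_{0<r\le1/2}\Delta f(z,r)/r>2s-\gamma$.

The origin with $\ell=(s+\Lambda,s+\Lambda)$ is admissible. Every admissible $\ell$ has coordinates at most $\Lambda+L$. For large $\Lambda$, the first condition then forces $\ell_j=\Lambda\pm O(L)$ and $\ell_1+\ell_2\ge2(s+\Lambda)-\gamma/4$. Hence $g$ is $O(L)$-Lipschitz, and
$$\Delta f(z+h,r)\ge(2s-\gamma/4)r+\Delta g(h,r).\tag{2}$$

Take $T$ large and put $\alpha=4\Lambda/T^2$. Choose an admissible pair with $|\ell|>\sup|\ell|-\alpha/2$. Fix a small $r_0>0$ such that $g(h)\ge-\alpha|h|$ on $[0,2r_0]^2$. For $r\ge r_0$, the third condition persists near $z$ by continuity.

We claim that, for all small $t$, we have $g\le\gamma t/8$ on the disk of radius $4Kt$ centered at $4KtT\ell/|\ell|$. On that disk the claim gives $\Delta g(h,r)\ge-\gamma r/2$ for $t\le r\le r_0$. By (2), this proves the lemma.

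Suppose the claim fails at $h^*$. Put $e=h^*/|h^*|$, so that $\ell\cdot e\ge|\ell|-\alpha/2$. Let $D(h)$ be the distance from $h$ to the ray $\{\lambda e:\lambda\le|h^*|\}$. Define the $C^1$ function
$$\Phi(h)=-\alpha\,e\cdot h+\frac\gamma8\Big(\sqrt{D(h)^2+(\alpha t)^2}-\alpha t\Big).$$

Let $h'$ minimize $g+\Phi$ on $[0,2r_0]^2$. The minimum is nonpositive, and $|h'|\le|h^*|+D(h')$. It follows that $D(h')$ and $g(h')$ are at most $O(t/T)$, with constants independent of $T$. So $h^*$ is not the point of the ray nearest to $h'$, since otherwise $g(h^*)\le O(t/T)$.

Consequently $e\cdot\nabla\Phi(h')=-\alpha$, and $\ell'=\ell-\nabla\Phi(h')$ has norm at least $|\ell|+\alpha/2$. But $(z+h',\ell')$ is admissible for small $t$. Indeed, minimality gives the second condition. It also gives $\Delta g(h',r)\ge-2(\alpha+\gamma/8)r$ for $r\le r_0$, which yields the third by (2). This contradicts the choice of $\ell$. □

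### 3.3. The Incidence Bound

Given $Z\subseteq P\times Q$, call $(p,q)$ a *witness* if $|\varphi(p,q)|\le\epsilon$ and $W(p)\ge W(\tilde p)$ for some $(\tilde p,q)\in Z$.

**Lemma 6.** *Let $w\in[\epsilon,1]$ be dyadic, and let $Z$ be a nonempty set of pairs with $|\varphi|\le w$. Suppose each query occurs in at most $D$ pairs, and each box of width $w$ contains at most $\epsilon^{s+\gamma}|Z|$ pairs. Then there are at least $\epsilon^{-\kappa}|Z|/\sqrt D$ witnesses.*

**Proof.** *Step 1: Extracting boxes.* While at least half of $Z$ remains, choose a box $R_0$ of width $w_0\ge w$ that maximizes its number of remaining pairs divided by $w_0^s$. Remove these pairs, and call their set $Z_0$.

Put $\omega=w/w_0$ and $\eta=\epsilon/w_0$. Since $O(1)$ boxes of width $1$ cover $Z$, we have $|Z_0|=\Omega(w_0^s|Z|)$. A box of width $rw_0\ge w$ holds at most an $r^s$ fraction of $Z_0$. A box of width $w$ holds an $O(\epsilon^\gamma\eta^s)$ fraction. By (B1),
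$$\omega^{m+1}=O(\epsilon^\gamma\eta^s).\tag{3}$$

We will find $\gtrsim\eta^{-1/16}|Z_0|/\sqrt D$ witnesses in $R_0$. This suffices: $\eta\le\omega=O(\epsilon^{\gamma/(m+1)})$, no box is chosen twice, and a pair lies in $O(\log^2(1/\epsilon))$ boxes of width at least $w$.

*Step 2: Regularizing.* Put $\theta=\gamma/(8(m+1))$, $K=\lceil40m/\gamma\rceil$ and $L=2(m+1)$, and take $G$ from Lemma 5. Let $\zeta$ be the smallest power of $2^{-G}$ that is at least $\sqrt\omega$. If $R_0$ has shape $(u,v)$, let *shape $z$* mean $(u\zeta^{z_1},v\zeta^{z_2})$, for grid points $z$.

Partition $Z_0$ by point, by query, and by the boxes of each shape $z$. There is a subset $Z'$ with $|Z'|\gtrsim|Z_0|$ on which each partition has nonempty classes of equal size up to polylogarithmic factors. To obtain it, first fix the dyadic class sizes by pigeonholing. Then repeatedly delete any class that has shrunk by a sufficiently large polylogarithmic factor. These deletions remove at most half of the pairs.

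Let $\sigma$ be uniform on $Z'$, and let $P'$ and $Q'$ be the points and queries occurring in $Z'$. Suppose $\zeta^{-f(z)}$ boxes of shape $z$ meet $Z'$. By Step 1, (B1) and (B2), Lemma 5 applies to $f$. Take its $t$ and $z^i$, and put $\rho=\zeta^{4t}$.

For a pair drawn from $\sigma$, let $X_i$ be its box of shape $z^i$. Let $Y$ be the dyadic cube of side $\rho v\zeta^{z_2^0}$ containing $y$. The boxes $X_i$ are nested, so the chain rule for mutual information gives
$$\sum_{i<K}I(X_{i+1};Y\mid X_i)\le m\log_2(1/\rho).$$
Hence some box $R_1$ of some shape $z^i$ has the following property. Under $\sigma_1=\sigma(\cdot\mid R_1)$, the local $\rho$-cube $X$ of the point satisfies
$$I(X;Y)\le(\gamma/40)\log_2(1/\rho).\tag{4}$$
Also $\sigma(R_1)\gtrsim\zeta^{\gamma/4}$. In the local coordinates of $R_1$, its pairs from $Z'$ have $|\varphi'|\le\zeta\le\rho$.

Let $\mu$ and $\nu$ be the marginals of $\sigma_1$ in these coordinates. Then
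$$\mu[r]\nu[r]\lesssim r^{2s-\gamma}=r^{m+2+\gamma}\qquad(\eta\le r\le\rho^{1/4}).\tag{5}$$
For $r\ge\sqrt\zeta$, this follows from Lemma 5, (B1) and (B3), by rounding $r$ up to a grid scale. For smaller $r$, the pairs over an $r$-cube lie in $O(1)$ boxes of width between $w$ and $\max(w,rw_0)$. Their $\sigma$-mass is $\lesssim r^s$ by Step 1, and conditioning on $R_1$ costs a factor $\lesssim r^{-\gamma/2}$.

*Step 3: Coarse incidences.* Draw $(p,q)$ and $(\tilde p,\tilde q)$ independently from $\sigma_1$. Let $\Pi$ be the law of $\varphi'(p,\tilde q)$, restricted to the event $W(p)\ge W(\tilde p)$. We show that
$$\Pi([-O(\rho),O(\rho)])=\Omega(\rho^{1+\gamma/4}).\tag{6}$$

For a single pair, let $Y^+$ be the local $\rho$-cube of its query. Since $b'=O(1)$, each $Y$ allows $O(1/\rho)$ values of $Y^+$. So $\sigma_1(Y^+)=\Omega(\rho)\sigma_1(Y)$ with probability at least $0.9$.

The positive part of $\log_2\frac{\sigma_1(X,Y)}{\sigma_1(X)\sigma_1(Y)}$ has mean at most $I(X;Y)+1$. By (4) and Markov's inequality, with probability at least $0.8$,
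$$\sigma_1(X)\sigma_1(Y^+)=\Omega(\rho^{1+\gamma/4})\,\sigma_1(X,Y^+).$$

With probability at least $1/2$, the weight of the pair's point is at most its upper quartile given $X$ and at least its lower quartile given $Y^+$. Consider the cube pairs $(X,Y^+)$ for which both events can occur. They have joint mass at least $0.3$, hence product mass $\Omega(\rho^{1+\gamma/4})$.

If $p$ and $\tilde q$ fall in such cubes, then $\varphi'(p,\tilde q)=O(\rho)$. By the quartile condition, $W(p)\ge W(\tilde p)$ then has conditional probability at least $1/16$. This proves (6).

*Step 4: Fine incidences.* Compare the ranks of two weights by their first differing binary digit. This splits the event $W(p)\ge W(\tilde p)$ into $O(\log(1/\epsilon))$ families of product events, including one family for equality. Within a family, the first factors are disjoint, and so are the second factors. Lemma 4, (5) and Cauchy–Schwarz give
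$$\int_{1/r\le|\lambda|\le2/r}|\widehat\Pi|\lesssim r^{\gamma/2}\qquad(\eta\le r\le\rho^{1/4}).$$

Fix Schwartz functions $\chi^+$ and $\chi^-$ of integral $1$ with Fourier support in $[-1,1]$. We require that $\chi^+$ is nonnegative everywhere and positive on a large fixed interval, and that $\chi^-\le0$ outside a bounded interval. Multiples of $k(x)^2$ and $(C-x^2)k(x)^2$ will do, for a suitable band-limited $k$. Write $\chi_r(x)=\chi(x/r)/r$.

The Fourier transform of $\chi^-_\eta-\chi^+_\rho$ is $O(\min(1,\rho|\lambda|))$ and vanishes for $|\lambda|>1/\eta$. Treating $|\lambda|\le\rho^{-1/4}$ separately, we get
$$\Big|\int(\chi^-_\eta-\chi^+_\rho)\,d\Pi\Big|\lesssim\rho^{1/2}+\sum_{r\text{ dyadic}}\min(1,\rho/r)\,r^{\gamma/2}\lesssim\rho^{\gamma/2}.$$

By (6), $\int\chi_\rho^+d\Pi=\Omega(\rho^{\gamma/4})$. Since $\rho\le\epsilon^{\Omega(1)}$, this dominates the error. Thus $\Pi([-O(\eta),O(\eta)])=\Omega(\eta\rho^{\gamma/4})$.

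The width of $R_1$ is $o(w_0)$, so these outcomes $(p,\tilde q)$ are witnesses. Two independent draws from $\sigma$ therefore produce a witness with probability $\gtrsim\sigma(R_1)^2\eta\rho^{\gamma/4}\gtrsim\eta^{1+\gamma}$. By regularity, $R_0$ contains $\gtrsim\eta^{1+\gamma}|P'||Q'|$ witnesses.

*Step 5: Counting.* In the local coordinates of $R_0$, both marginals of $\sigma$ give mass $\lesssim r^s$ to $r$-cubes, for $r\ge\eta$. Hence $|P'|\gtrsim\eta^{-s}$, and so
$$|P'||Q'|\gtrsim\eta^{-s}|Z'|/D.$$
By Lemma 4, the product of these marginals integrates $\chi^+_\omega(\varphi')$ to $\lesssim1$. It therefore gives $Z'$ mass $\lesssim\omega$, and so
$$|P'||Q'|\gtrsim|Z'|/\omega.$$
Taking the geometric mean and using (3), the number of witnesses is
$$\gtrsim\eta^{\,1+\gamma-s(m+2)/(2m+2)}\,|Z'|/\sqrt D.$$
Finally, $s(m+2)/(2m+2)\ge(m+2)^2/(4m+4)\ge9/8$, so the exponent is at most $-1/16$. □

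## 4. Constructing the Summaries

### 4.1. Covering by Boxes

Let $B(q)=W\{|\varphi(\cdot,q)|\le\epsilon\}$ be the weight of the boundary band of $q$.

**Lemma 7.** *For each dyadic $w\in[\epsilon,1]$, there are $\lesssim\epsilon^{-s-\gamma}$ boxes of width $w$ with the following property. For every $q\in Q$, the points $p$ for which $|\varphi(p,q)|\le w$ and $(p,q)$ is uncovered satisfy $\sum W(p)^2\lesssim\epsilon^\kappa B(q)^2$.*

**Proof.** Treat each dyadic $\alpha\in[\epsilon/|P|,1]$ in turn. Call a pair *eligible* if it is uncovered, $|\varphi|\le w$, and $W(p)>\alpha B(q)$. We reduce the number of eligible pairs of every query to at most $\epsilon^\kappa\alpha^{-2}$.

Suppose all queries have at most $D$ eligible pairs, where $D>\epsilon^\kappa\alpha^{-2}$. Let $Z$ consist of the eligible pairs of those queries that have more than $D/2$. A query has at most $1/\alpha$ witnesses. So the total number of witnesses is at most
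$$2|Z|/(\alpha D)<2\epsilon^{-\kappa/2}|Z|/\sqrt D.$$

By Lemma 6, some box covers an $\epsilon^{s+\gamma}$ fraction of $Z$. Add it and recompute $Z$. After $\lesssim\epsilon^{-s-\gamma}$ additions, $Z$ is empty and we halve $D$.

For $\alpha=1$, no eligible pair remains. Summing over the dyadic weight classes gives the bound. Weights below the last class contribute $O(\epsilon^2B(q)^2)$. □

### 4.2. The Linear Constraints

Put $B^\pm(q)=W\{|\varphi(\cdot,q)\mp2\epsilon|\le\epsilon\}$.

**Lemma 8.** *There is a subspace $V\subseteq\mathbb R^P$ of dimension $\lesssim\epsilon^{-s-\gamma}$ with the following property. Every $q\in Q$ has a set $A_q$, with $\{\varphi\le-\epsilon/2\}\subseteq A_q\subseteq\{\varphi\le\epsilon/2\}$, whose indicator is $v_q+e_q$, where $v_q\in V$ and*
$$\Big(\sum_pW(p)^2e_q(p)^2\Big)^{1/2}\lesssim\epsilon^{\kappa/2}\min(B^+(q),B^-(q)).$$

**Proof.** Let $x^{(i)}$ denote truncation to $i$ binary digits. Put $c=\lceil2\log_2\log_2(1/\epsilon)\rceil$. For dyadic $w\in[\epsilon,1]$, let $\ell=c+\log_2(1/w)$, and let brackets round down to multiples of $2^{-\ell}$. Define
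$$\varphi_w=b+[a+\psi(x,0)]+\sum_{j=1}^\ell\big[\psi(x^{(\ell-j)},y^{(j)})-\psi(x^{(\ell-j)},y^{(j-1)})\big].$$
Then $|\varphi_w-\varphi|=O(\ell2^{-\ell})\le w/8$.

Consider a box of width $w$ and shape $(2^{-i},2^{-j_0})$. The first bracket and those with $j\le j_0$ do not depend on the query. Their sum takes $O(2^c)$ values on the box. The other brackets depend on the point only through $x^{(i+c)}$. So the points of the box split into $\lesssim1$ *parts* on which $\varphi_w(\cdot,q)$ is constant, simultaneously for all its queries. For $w\le1/2$, the same argument lets us make $\varphi_{2w}$ constant on the parts too.

Let $k_w$ be the indicator of $\varphi_w\le0$, and let $A_q$ have indicator
$$k_{4\epsilon}=k_1+\sum_{4\epsilon\le w\le1/2}(k_w-k_{2w}).$$
The term for $w$ is supported on $|\varphi|\le w/4$. The term $k_1$ lies in a fixed space of dimension $\lesssim1$, which we include in $V$.

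For each $w$, apply Lemma 7 to all queries shifted by $\pm2\epsilon$ in $b$. Order the resulting boxes by decreasing side of $J$. From each box, delete the points of every earlier box whose cube $J$ contains its own. Dyadic cubes are nested or disjoint, so the trimmed boxes partition the covered pairs. Include the indicators of their trimmed parts in $V$.

The covered portion of every term now lies in $V$. Let $e_q$ be the sum of the uncovered portions. Coverage does not depend on $b$, and $|\varphi|\le w/4$ implies $|\varphi\mp2\epsilon|\le w$. So Lemma 7 bounds $e_q$ through either shifted query. □

### 4.3. Reducing the Support

**Proof of Lemma 2.** First merge the points of each cube of an $\epsilon$-grid into one of them. This is an $O(\epsilon)$-close set of $N=O(\epsilon^{-d})$ points.

In each chart, apply Lemma 8 to an $\epsilon$-grid of queries with $|b|=O(1)$. Let $H$ consist of the vectors $\xi$ for which $(W(p)\xi_p)_p$ is orthogonal to the constants and to all the spaces $V$. Unless $N\lesssim\epsilon^{-s-\gamma}$, the codimension of $H$ is at most $N/4$.

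We run a variant of the walk of Lovett and Meka [13] in $H\cap[-1,1]^N$, starting at $\xi=0$. Call coordinates equal to $\pm1$ *frozen*. While fewer than $N/2$ are frozen, choose a uniform unit vector $g\in H$ vanishing on them. Move to $\xi+\lambda g$, where $\lambda\le1$ is maximal such that both $\xi\pm\lambda g$ lie in the cube.

The quantity $|\xi|^2+2\cdot\#\text{frozen}$ is at most $3N$, and each step increases it by at least $1$ in expectation. We cut the walk off after $6N$ steps, by which time it has finished with probability at least $1/2$.

The steps are symmetric, and their directions are uniform in spaces of dimension at least $N/4$. Hence $\langle\xi,v\rangle$ is subgaussian with parameter $O(|v|)$ for every $v$. By Lemma 8 and a union bound, with constant probability half of the coordinates are frozen and
$$\Big|\sum_{p\in A_q}W(p)\xi_p\Big|\le\min(B^+(q),B^-(q))$$
for all grid queries. We repeat until this happens.

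After possibly negating $\xi$, the weights $W'(p)=W(p)(1+\xi_p)$ vanish on a quarter of the points. The band of $B^-$ lies inside $A_q$ and that of $B^+$ lies outside. Therefore
$$W\{\varphi<-3\epsilon\}\le W'(A_q)\le W\{\varphi\le3\epsilon\}.$$

Every query either is within $O(\epsilon)$ of a grid query or selects all or none of the cell. Shifting that grid query by $O(\epsilon)$ in $b$ shows that $W'$ is $O(\epsilon)$-close to $W$.

After $O(\log(1/\epsilon))$ rounds, $\lesssim\epsilon^{-(d+1)/2-2\gamma}$ points remain. Dividing $\epsilon$ by $O(\log(1/\epsilon))$ and $\gamma$ by $3$ gives the lemma. All steps take expected polynomial time. □

### 4.4. The Final Memory Bounds

**Theorem 1.** *Fix $d\ge2$, a smooth norm and $\gamma>0$. For all $\delta$ and $\tau$, an $\epsilon$-approximate clustering of an insertion-only stream can be computed*

1. *in three passes, retaining $M\epsilon^{-(d+1)/2-\gamma}\log^{O(1)}n$ words;*
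2. *in four passes, retaining $(n/\tau)\,\epsilon^{-(d+1)/2-\gamma}\log^{O(1)}n$ words.*

**Proof.** The first part follows from Lemmas 1–3.

For the second, note that a point dense at radius $1+\epsilon$ is within distance $2$ of a cell holding $\Omega(\tau)$ points. A preliminary pass of the Misra–Gries algorithm [14] finds $O(n/\tau)$ cells that include all such cells. Declare every point farther than $4$ from them to be noise, and run the algorithm on the rest. This leaves the exact clusters at both radii unchanged. □

## 5. Lower Bounds

**Theorem 2.** *Fix $d\ge2$ and $\gamma>0$, and let $\epsilon$ be small. A randomized algorithm that computes a Euclidean $\epsilon$-approximate clustering with probability at least $2/3$ must retain, in the worst case,*

1. *$\Omega(\epsilon^{-d})$ bits if it makes one pass;*
2. *$\Omega(\epsilon^{-(3d-7)/4+\gamma})$ bits if it makes two passes;*
3. *$\Omega(M\epsilon^{-(d-1)/2}/k)$ bits if it makes $k$ passes.*

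*The first two bounds hold with $M=O(1)$ and $n=\epsilon^{-O(1)}$. The third holds with $M=\Theta(n/\tau)$.*

We take $\delta=1$ throughout.

### 5.1. One Pass and Many Passes

For part 1, Alice inserts a subset of a grid of spacing $3\epsilon$ in the unit cube. The grid has $N=\Theta(\epsilon^{-d})$ points. To test a grid point $x$, Bob inserts $N+1$ copies of each point $x\pm(1-\epsilon)e_l$, for $1\le l\le d$. Put $\tau=2d(N+1)$.

If $x$ is present, it is dense at radius $1-\epsilon$. Every other input point is farther than $1+\epsilon$ from one of Bob's locations, and so is sparse. Thus a cluster exists exactly when $x$ is present. One-way indexing needs $\Omega(N)$ bits [12].

For part 3, choose $N=\Theta(\epsilon^{-(d-1)/2})$ unit vectors in a small cap, pairwise at least $3\sqrt\epsilon$ apart. Alice inserts $2(1-\epsilon)u$ for each $u$ in her subset. Bob inserts $(1-\epsilon)u$ for each $u$ in his, and pads his input to $2N$ points with copies of the origin. Put $\tau=2N+1$.

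At both radii $1\pm\epsilon$, a dense point exists exactly when the subsets intersect. Using $M$ distant copies encodes set disjointness on $MN$ elements, which needs $\Omega(MN)$ bits of communication [11].

### 5.2. Two Passes

The stream consists of the inputs of Alice, Bob and Carol, in this order. Carol makes exactly two of Bob's points dense. Whether these share a cluster depends on one sparse point of Alice. Put $h=\sqrt\epsilon$.

**Selecting dense points.** Near the origin, define the concave functions
$$t_l(p)=p_l-1+\sqrt{1-|p|^2+p_l^2}\qquad(1\le l\le d).$$
They form a coordinate system $t$ whose derivative at $0$ is the identity. For small $\lambda$, we have $p\in N_1((1+\lambda)e_l)$ exactly when $\lambda\le t_l(p)$.

Take a large integer constant $A$ and a small constant $c_0$. Put $R=A\lfloor1/h\rfloor$ and $k_0=\lfloor c_0/(AR\epsilon)\rfloor$. Let $c$ and $i$ range over integer vectors with coordinate sum zero, subject to $|c_l|\le k_0$ and $|i_l|\le R/A$. Each has $\Theta(N)$ possible values, where $N=h^{-(d-1)}$. The *candidates* are the points
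$$p_{c,i}=t^{-1}(A\epsilon(Rc+i)).$$

Given a vector $i$ and a set $T$ of vectors $c$, Carol places two kinds of anchors.

First, for all $l$ and all integers $|j|\le k_0$, she places an anchor at $(1+A\epsilon(Rj+i_l-\frac12))e_l$. At every radius in $[1-\epsilon,1+\epsilon]$, the candidate $p_{c,\tilde\imath}$ reaches exactly $dk_0+\#\{l:i_l\le\tilde\imath_l\}$ of them. This equals $dk_0+d$ only for $\tilde\imath=i$.

Second, for each $c\in T$, she places an anchor at $p_{c,0}+(1-A^3\epsilon)\nu$. Here $\nu$ is the outer unit normal of the convex set $\{\sum t_l\ge0\}$ at $p_{c,0}$. A candidate at distance $r$ from $p_{c,0}$ has squared distance $(1-A^3\epsilon)^2+\Theta(r^2)$ from this anchor. We have $r^2=O(A^2\epsilon)$ for the same $c$, and $r^2=\Omega(A^4\epsilon)$ otherwise. So exactly the candidates with this $c$ reach the anchor, at all the radii above.

Let $u_0=(e_1-e_2)/\sqrt2$ and $u_1=(e_1+e_2)/\sqrt2$. We use two copies of this gadget, centered at $0$ and at $(2+\lambda)u_0$, where $\lambda=O(c_0)$ is chosen below. Primes refer to the second copy. Each center also gets two *base points*, at offsets $\pm0.99u_1$. Bob inserts a set of candidates, and Alice inserts points within $O(c_0)$ of $u_0$.

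Give each anchor a multiplicity $L$ exceeding the possible number of points of Alice and Bob. Give each base point a multiplicity $L'$ exceeding the possible number of all non-base points. Put
$$\tau=2L'+L(dk_0+d+1).$$

A dense point must reach two base locations. So it lies within $0.2$ of a center or near $u_0\pm0.99u_1$. Every input point other than a candidate is within $0.02$ of a unit sphere around a center, and is therefore sparse. The candidates of one gadget reach no point of the other.

Thus, at all relevant radii, the dense points are exactly Bob's points $p_{c,i}$ with $c\in T$ and $p'_{c',i'}$ with $c'\in T'$.

**Alice's points.** We extend Pohoata's construction [16] to $\mathbb R^d$. Take a totally real number field of large fixed degree $k$, viewed as a subfield of $\mathbb R$. Let $x$ range over $(d-1)$-tuples of its integers with all conjugates bounded by $H$. Let $y$ range over its trace-zero integers with all conjugates bounded by $H^2$. This gives $\Theta(H^{k(d+1)-2})$ points $(x/H,(y+|x|^2)/H^2)$.

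For fixed $(x_0,y_0)$, the quantity $y-y_0+|x-x_0|^2$ is an affine function of the point, with gradient $\Theta(H^2)$. It vanishes at no other point, since its trace is positive when $x\ne x_0$. A nonzero algebraic integer has norm at least $1$ in absolute value, so its other values have size $\Omega(H^{2-2k})$.

Choose $H^{-2k}=\Theta(h)$ and rescale. We obtain a set of diameter at most $h$ with $N_0=\Omega(h^{-(d+1)/2+1/k})$ points. Each point $x$ has a unit vector $u_x$ such that
$$|\langle\tilde x-x,u_x\rangle|\ge5\epsilon\quad\text{for all other points }\tilde x.$$
Rotate this set at random, repeat it with period $10h$ in each coordinate, and shift it at random. The points within a sufficiently large $O(c_0)$ of $u_0$ form Alice's universe.

Call two candidates from different gadgets *tangent* if their distance lies in $[2-4\epsilon,2-3\epsilon]$. Let $z$ be their midpoint and $u$ their unit direction. Call the pair *good, with target $x$*, if
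$$|x-z|\le h/2,\qquad|\langle x-z,u\rangle|\le\epsilon/4,\qquad|u-u_x|\le h.$$

The target lies in both balls of radius $1-\epsilon$. A point in both balls of radius $1+\epsilon$ has offset from $z$ at most $3\epsilon$ along $u$, and at most $3h$ across it. So the target is the only such point in Alice's universe.

For a random $\lambda$ in a suitable interval of length $O(c_0)$, each pair is tangent with probability $\Omega(\epsilon)$. Each tangent pair is good with probability $\Theta(N_0h^{d})$. We can therefore fix all random choices so that there are $\Lambda N^2$ good pairs, where
$$\Lambda=\Omega(\epsilon N_0h^dN^2)=\Omega\big(\epsilon^{-(3d-7)/4+1/(2k)}\big).$$
Each candidate occurs in an $O(1/\Lambda)$ fraction of them. For fixed $(i,i')$, each target belongs to $O(1)$ good pairs, because it determines both candidates to within $O(h)$.

**The information bound.** Consider the following *null experiment*.

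- Choose a good pair $\omega=(c,i,c',i')$ uniformly.
-.Alice keeps each point with probability $1/2$. Let $g$ be her indicator vector.
- Bob keeps each candidate with probability $1/4$. Let $B$ and $B'$ be his indicator arrays.
- Carol uses $i$ and $i'$. She puts each $\tilde c$ with $B_{\tilde c,i}=0$ into $T$ with probability $2/3$, and forms $T'$ likewise.

For $b\in\{0,1\}$, obtain $\mathcal D_b$ by then forcing $c\in T$, $c'\in T'$ and $B_{c,i}=B'_{c',i'}=b$. Under $\mathcal D_1$, only the chosen pair is dense. Its points receive the same label exactly when $g_x=1$ for its target $x$. The distribution $\mathcal D_0$ is the null experiment conditioned on an event of probability $1/4$.

Fix the algorithm's coins so that it succeeds with probability at least $2/3$ under $\mathcal D_1$. Suppose it retains $\beta$ bits. Let $Y$ be its state after Bob's first turn, and let $\Sigma$ list its four states up to the end of Alice's second turn.

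In the null experiment, for fixed $(i,i')$, the bits $B_{\cdot,i}$ are independent given $T$, and $T$ is generated from them alone. Hence
$$\sum_cI(B_{c,i};Y\mid g,B',T)\le I(B_{\cdot,i};Y\mid g,B').$$
The right sides sum over $i$ to at most $\beta$. So the term belonging to $\omega$ has mean $O(\beta/\Lambda)$.

The event $c\notin T$ has probability $1/2$ and leaves $B_{c,i}$ uniform. By Pinsker's inequality, switching this bit changes the law of $(\omega,g,B',T\setminus\{c\},Y)$ by $O(\sqrt{\beta/\Lambda})$ in total variation. Conditioning on $B'_{c',i'}$ costs only a constant factor, and the same argument applies to the second gadget.

Now $\Sigma$ is a function of $(g,i,i',T,T',Y)$. Thus the laws of $(\omega,\Sigma)$ under $\mathcal D_0$ and $\mathcal D_1$ are $O(\sqrt{\beta/\Lambda})$ apart.

In all three experiments, $g$ is uniform and independent of the other choices. Given $\Sigma$, it is uniform on a set determined by $\Sigma$, and still independent of those choices. So the conditional bias of $g_x$ is the same function of $(\omega,\Sigma)$ in each experiment.

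In the null experiment, $(c,c')$ is independent of $(g,\Sigma)$ given $(i,i')$. Also $\sum_xI(g_x;\Sigma)\le4\beta$ for each fixed $(i,i')$, and each triple $(i,i',x)$ has probability $O(1/(\Lambda N^2))$. The expected absolute bias is therefore $O(\sqrt{\beta/\Lambda})$. This bound passes to $\mathcal D_0$, and then to $\mathcal D_1$.

The two final labels depend only on $\Sigma$, $\omega$ and the inputs of Bob and Carol. So the success probability is at most $1/2+O(\sqrt{\beta/\Lambda})$, which forces $\beta=\Omega(\Lambda)$. Taking $k\ge1/\gamma$ completes the proof of Theorem 2. □

### 5.3. Discussion

For any constant number of passes beyond two, the Euclidean upper and lower bounds differ by a factor $\epsilon^{-1-\gamma}\log^{O(1)}n$. We have not closed this gap. We also do not know whether two passes can achieve an exponent near $3d/4$. The two-pass lower bound depends on the rule that a sparse point can join two clusters. The other two lower bounds concern only the existence of a dense point, and so hold for ordinary DBSCAN as well.

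## References

1. P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, Approximating extent measures of points, *J. ACM*, 51 (2004).
2. P. K. Agarwal, S. Har-Peled, and H. Yu, Robust shape fitting via peeling and grating coresets, *Discrete Comput. Geom.*, 39 (2008).
3. S. Arya and D. M. Mount, Approximate range searching, *Comput. Geom. Theory Appl.*, 17 (2000).
4. M. de Berg, A. Gunawan, and M. Roeloffzen, Faster DB-scan and HDB-scan in low-dimensional Euclidean spaces, arXiv:1702.08607.
5. D. Z. Chen, M. Smid, and B. Xu, Geometric algorithms for density-based data clustering, *Int. J. Comput. Geom. Appl.*, 15 (2005).
6. A. Cohen, C. Pohoata, and D. Zakharov, Lower bounds for incidences, arXiv:2409.07658.
7. M. Ester, H.-P. Kriegel, J. Sander, and X. Xu, A density-based algorithm for discovering clusters in large spatial databases with noise, *Proc. KDD*, 1996.
8. J. Gan and Y. Tao, DBSCAN revisited: Mis-claim, un-fixability, and approximation, *Proc. SIGMOD*, 2015.
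9. S. Har-Peled and N. Kumar, Down the rabbit hole: Robust proximity search and density estimation in sublinear space, arXiv:1111.2942.
10. L. Hörmander, Oscillatory integrals and multipliers on $FL^p$, *Ark. Mat.*, 11 (1973).
11. B. Kalyanasundaram and G. Schnitger, The probabilistic communication complexity of set intersection, *SIAM J. Discrete Math.*, 5 (1992).
12. I. Kremer, N. Nisan, and D. Ron, On randomized one-round communication complexity, *Comput. Complexity*, 8 (1999).
13. S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.*, 44 (2015).
14. J. Misra and D. Gries, Finding repeated elements, *Sci. Comput. Program.*, 2 (1982).
15. G. Mo, S. Song, and H. Ding, Towards metric DBSCAN: Exact, approximate, and streaming algorithms, arXiv:2405.06899.
16. C. Pohoata, The sharp exponent for the minimal distance problem, arXiv:2607.20422.
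17. D. Preiss, Differentiability of Lipschitz functions on Banach spaces, *J. Funct. Anal.*, 91 (1990).
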